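\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{procedure}[theorem]{Procedure}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\F{\mathbb{F}}
\def\T{\mathcal{T}}
\def\N{\mathcal{N}}
\def\J{\mathcal{J}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\snorm}[1]{\|#1\|_{\Sigma}}

\title{Computing the Toeplitz structured distance to singularity\\ to any precision in polynomial time}
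\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding a nearest singular Toeplitz matrix in the Frobenius norm is a standard nonconvex problem in structured low-rank approximation, and the methods in use may return a local minimizer. We show that it can be solved globally in polynomial time. Given a real or complex square Toeplitz or Hankel matrix with rational entries, a deterministic algorithm returns an exactly singular matrix of the same structure whose distance from the input is at most $1+\varepsilon$ times the minimum. The number of bit operations is polynomial in the length of the input and in $\log(1/\varepsilon)$, with no assumption on genericity or conditioning. We obtain the same guarantee for the distance to instability of a Toeplitz matrix under complex Toeplitz perturbations, and for the distance to singularity within real symmetric sparsity patterns that contain the diagonal and have bounded degree and treewidth. The proof reduces the problem to polynomially many problems in a bounded number of variables. The exponent in the running time is very large, so the result concerns complexity and does not give a practical method.
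\end{abstract}

\section{Introduction}

This paper concerns the complexity of the structured distance to singularity. For $\F=\R$ or $\C$, a linear space $\T\subset\F^{n\times n}$ and a matrix $A\in\T$, this distance is
\begin{equation}\label{eq:problem}
d(A)=\min\{\|\Delta\|_\T:\ \Delta\in\T,\ \det(A+\Delta)=0\},
\end{equation}
where $\|\cdot\|_\T$ is usually the Frobenius norm. Without structure, $d(A)$ is the smallest singular value of $A$. Our main interest is in Toeplitz and Hankel structures, which occur in system identification and signal processing \cite{DeMoor,Markovsky}. For these, we also allow $\|\cdot\|_\T$ to be the Euclidean norm of the $2n-1$ defining entries, which we call the coefficient norm. A recent survey of matrix nearness problems is \cite{NP}.

Most algorithms for \eqref{eq:problem} are local. They include variable projection \cite{oracle,UM}, matrix differential equations \cite{GLS}, and Newton's method for the stationary conditions \cite{GGPS}. Nyman \cite{Nyman} recently proposed a method that projects onto a sequence of singular spaces, that is, linear spaces of singular matrices. Its main test problem is the square Toeplitz case. There, different starting points led to different distances for four of ten random matrices \cite[Section~4.2]{Nyman}. This raises the question of whether a globally best singular space can be found efficiently.

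Global guarantees are scarce. For general real affine structures, even feasibility is NP-hard \cite{Zhang}. The semidefinite relaxation of Cifuentes \cite{Cif} is proved to be exact under a low-noise assumption. Algebraic methods list all critical points, but for $n\times n$ Hankel matrices with generic weights there are $(3^n-1)/2$ complex ones \cite{OSS}. Explicit formulas exist for symmetric tridiagonal Toeplitz matrices \cite{Noschese}. In the spectral norm, Rump \cite{Rump} proved that the Toeplitz and Hankel structured distances equal the smallest singular value, and Hitz \cite{Hitz} derived an algorithm from this. It approximates the Frobenius distance within a factor $\sqrt n$, which is the best worst-case guarantee in polynomial time that we know of in the literature.

We prove that for square Toeplitz and Hankel matrices, over either field and in either the Frobenius or the coefficient norm, the factor $1+\varepsilon$ can be reached in time polynomial in the input length and $\log(1/\varepsilon)$ (Theorem~\ref{thm:toeplitz}). The algorithm is deterministic and works for every rational input. It computes a vector $v$ and returns the projection of $A$ onto the singular space $\{M\in\T:Mv=0\}$.

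The argument applies to two further problems. The first is \eqref{eq:problem} for real symmetric sparsity patterns that contain the diagonal and have bounded degree and treewidth, such as symmetric matrices of fixed bandwidth (Theorem~\ref{thm:sparse}). The second is the distance to instability under complex Toeplitz perturbations (Theorem~\ref{thm:instability}). Locally convergent methods for the corresponding structured pseudospectra are given in \cite{BGN,GLS}, and the nearest unstable matrix problem is among the directions for future work in \cite{Nyman}.

The proof has three steps. First, we write a minimizer as a fixed point of a cubic map $x\mapsto\pm K\N(x)$, where $K$ is the matrix $A^{-1}$ in redundant coordinates. After scaling, both the map and the fixed point are bounded in the $\ell_4$ norm by absolute constants (Theorem~\ref{thm:twosided}). Operator norms of this type are hard to approximate for general matrices \cite{Barak}, so more structure is needed. Second, we split $K$ into a part of bounded rank and a part that acts as a contraction near the fixed point. The splitting depends on the unknown fixed point, but it can be taken from a list of polynomial length (Proposition~\ref{prop:cauchy}). Third, we eliminate all but a bounded number of variables. The remaining dependence is analytic, so polynomials of low degree describe it to exponential accuracy (Lemma~\ref{lem:reduction}).

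Several ingredients are classical. The form of the stationary equation is known from \cite{GGPS,GLS}. Our bound on $K$ uses a standard minimax argument for even functions \cite{Rabinowitz}, and plays the role of Rump's theorem. Displacement structure \cite{HR} is known to yield off-diagonal blocks of low numerical rank \cite{BT,CGSXZ}. Partitions adapted to a measure go back to Birman and Solomyak \cite{BS}, and our choice of discs follows the separator construction in \cite{HP}. The elimination is a Lyapunov--Schmidt reduction \cite{CH}. What we add is that the dimension of the reduced problem can be bounded independently of $n$, $A$ and $\varepsilon$, and that polynomially many reduced problems suffice.

\subsection*{Notation}
Table~\ref{table:notation} collects the notation. Running times count bit operations. A complex number is called rational if its real and imaginary parts are.

\begin{table}[h]
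\caption{Notation.}\label{table:notation}
\centering
\begin{tabular}{p{0.15\textwidth}p{0.75\textwidth}}
\toprule
\textbf{Notation}&\textbf{Description}\\
\midrule
$\|x\|_a$ & The $\ell_a$ norm of a vector.\\
$\|M\|_{a\to b}$ & The operator norm from $\ell_a$ to $\ell_b$.\\
$\|M\|$ & The norm $\|M\|_{4/3\to4}$.\\
$M_{I,J}$ & The submatrix with rows in $I$ and columns in $J$.\\
$M^\dagger$ & The Moore--Penrose pseudoinverse.\\
$\mathcal S_v$ & The singular space $\{M\in\F^{n\times n}:Mv=0\}$.\\
$\poly$ & A polynomial in the input length, which may change between occurrences.\\
\bottomrule
\end{tabular}
\end{table}

\section{Symmetric structures}\label{sec:theory}

In this section, $\T$ is a linear space of real symmetric $m\times m$ matrices with an inner product $\langle\cdot,\cdot\rangle_\T$. Section~\ref{sec:stationary} derives the equation for a minimizer. Section~\ref{sec:frames} introduces coordinates for this equation, and Section~\ref{sec:bound} bounds it in these coordinates.

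\subsection{The stationary equation}\label{sec:stationary}

For $M\in\R^{m\times m}$, define $P(M)\in\T$ by $\langle P(M),\Delta\rangle_\T=\tr(M^T\Delta)$ for all $\Delta\in\T$. For the Frobenius inner product, $P$ is the orthogonal projection onto $\T$. Let
\[
q(v)=\|P(vv^T)\|_\T=\max\{v^T\Delta v:\ \Delta\in\T,\ \|\Delta\|_\T=1\}.
\]

\begin{example}\label{ex:hankel}
Reversing the order of the columns turns a Toeplitz matrix into a Hankel matrix $H=(h_{i+j})_{i,j=0}^{n-1}$, and preserves singularity and both norms. We have
\[
\|H\|_\T^2=\sum_{k=0}^{2n-2}\kappa_k|h_k|^2,
\]
where $\kappa_k=\min(k+1,2n-1-k)$ for the Frobenius norm and $\kappa_k=1$ for the coefficient norm. For $\F=\R$, we take $m=n$. For $\F=\C$, we take $m=2n$ and identify $v\in\C^n$ with $(\re v,\im v)$. We then identify $H$ with
\[
\begin{bmatrix}\re H&-\im H\\-\im H&-\re H\end{bmatrix},
\]
the matrix of the real bilinear form $\re(u^THv)$. It maps $v$ to $\overline{Hv}$, so it is singular exactly when $H$ is.

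We also view $v\in\F^n$ as the polynomial $\sum_{k<n} v_kz^k$. Then $u^THv=\sum_kh_k(uv)_k$, where $uv$ is the product of polynomials. Hence, over either field,
\[
q(v)=\|v^2\|_*,\qquad\text{where}\quad\|f\|_*^2=\sum_{k=0}^{2n-2}|f_k|^2/\kappa_k .
\]
\end{example}

Minimizers are projections of rank-one matrices under suitable nondegeneracy assumptions \cite{GGPS,GLS}. We need the following symmetric version, which allows a kernel of any dimension. Its proof uses the regularized objective function of \cite{oracle,Nyman}.

\begin{proposition}\label{prop:stationary}
Suppose that $q(v)>0$ for all $v\neq0$, and let $A\in\T$ be invertible. There exist $v_*\neq0$ and $\sigma\in\{-1,1\}$ such that
\[
Av_*=\sigma P(v_*v_*^T)v_*,\qquad q(v_*)=d(A).
\]
\end{proposition}
\begin{proof}
For $\epsilon>0$, let $(\Delta,v)$ minimize $\|\Delta\|_\T^2+\epsilon^{-1}\|(A+\Delta)v\|_2^2$ over $\Delta\in\T$ and $\|v\|_2=1$. The minimum is at most $d(A)^2$. Since $A+\Delta$ is symmetric, we may take $v$ to be an eigenvector for an eigenvalue $\lambda$ of least modulus. Stationarity in $\Delta$ then gives $\Delta=tP(vv^T)$ with $t=-\lambda/\epsilon$. Moreover, $|t|q(v)\le d(A)$ and $|\lambda|\le\sqrt\epsilon\,d(A)$.

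As $q$ has a positive minimum on the unit sphere, the pairs $(t,v)$ have an accumulation point as $\epsilon\to0$. It satisfies $(A+tP(vv^T))v=0$ and $|t|q(v)\le d(A)$. Equality holds by the definition of $d(A)$, and $t\ne0$ since $A$ is invertible. Take $v_*=|t|^{1/2}v$ and $\sigma=-t/|t|$.
\end{proof}

\subsection{Frames}\label{sec:frames}

We seek coordinates in which every structured matrix is sparse and $q(v)^{1/2}$ is comparable to an $\ell_4$ norm.

\begin{definition}\label{def:frame}
Let $c\ge1$ be an integer. A \emph{frame} for $\T$ with constant $c$ consists of a matrix $B\in\R^{N\times m}$ and a linear map $D$ from $\T$ to the real symmetric $N\times N$ matrices, with the following properties.
\begin{enumerate}
\item[(F1)] $\Delta=B^TD(\Delta)B$ and $\|D(\Delta)\|_F\le c\|\Delta\|_\T$ for all $\Delta\in\T$.
\item[(F2)] All $D(\Delta)$ vanish outside one symmetric set $\J$ of positions, which has at most $c$ positions in each row.
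\item[(F3)] $0<\|Bv\|_4^2\le c\,q(v)$ for all $v\ne0$.
\end{enumerate}
\end{definition}

\begin{example}\label{ex:sparse}
For a graph $\mathcal G$ on $\{1,\dots,n\}$, let $\T(\mathcal G)$ consist of the real symmetric matrices that vanish outside the diagonal and the edges of $\mathcal G$, with the Frobenius norm. Then $q(v)\ge\|v\|_4^2$. Thus $B=I$ and $D(\Delta)=\Delta$ form a frame whose constant is one more than the maximum degree.
\end{example}

For Hankel matrices, the coordinates are weighted values of the polynomial $v$.

\begin{lemma}\label{lem:nodes}
For either norm in Example~\ref{ex:hankel}, one can compute in time polynomial in $n$ rational numbers $z_\nu\in\C$ and $\beta_\nu\in\R$, $1\le\nu\le N_0$, such that the $2N_0$ numbers $z_\nu,\bar z_\nu$ are distinct and
\begin{equation}\label{eq:sampling}
\tfrac12\|f\|_*^2\le\sum_\nu\beta_\nu^4|f(z_\nu)|^2\le5\|f\|_*^2
\end{equation}
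for all complex polynomials $f$ of degree at most $2n-2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:nodes}.
\end{proof}

\begin{proposition}\label{prop:frame}
Let $V\in\C^{N_0\times m}$ be the matrix of the map $v\mapsto(\beta_\nu v(z_\nu))_\nu$ on $\R^m$. The Hankel structures of Example~\ref{ex:hankel} have a rational frame with
\[
B=\begin{bmatrix}\re V\\ \im V\end{bmatrix},\qquad c=3,
\]
which can be computed in polynomial time.
\end{proposition}
\begin{proof}
The functional $f\mapsto\sum_k h_kf_k$ has norm $\|H\|_\T$ with respect to $\|\cdot\|_*$. By the lower bound in \eqref{eq:sampling}, it can be written as $f\mapsto\sum_\nu\delta_\nu\beta_\nu^2f(z_\nu)$ with $\|\delta\|_2\le\sqrt2\|H\|_\T$. Take the vector $\delta$ of least norm, which is a rational linear function of $H$. Then $u^THv=\sum_\nu\delta_\nu(Vu)_\nu(Vv)_\nu$, and so
\[
D(H)=\begin{bmatrix}\diag(\re\delta)&-\diag(\im\delta)\\-\diag(\im\delta)&-\diag(\re\delta)\end{bmatrix}
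\]
satisfies (F1) and (F2). Applying \eqref{eq:sampling} to $f=v^2$ gives $0<\|Bv\|_4^4\le\|Vv\|_4^4\le5q(v)^2$ for $v\ne0$, which implies (F3).
\end{proof}

Given a frame, let $D^*:\R^{N\times N}\to\T$ be the adjoint of $D$, and define
\[
\N(x,y,h)=D\big(D^*(xy^T)\big)h,\qquad\N(x)=\N(x,x,x).
\]
The first map is trilinear and symmetric in $x,y$. Hence the derivative of the second is $\N'(x)h=2\N(x,h,x)+\N(x,x,h)$, and $\N'(x)x=3\N(x)$. By (F1), we have $P(vv^T)=D^*(xx^T)$ for $x=Bv$. The equation in Proposition~\ref{prop:stationary} therefore gives
\begin{equation}\label{eq:fixed}
x_*=\sigma K\N(x_*),\qquad\text{where}\quad x_*=Bv_*,\quad K=BA^{-1}B^T.
\end{equation}

\begin{lemma}\label{lem:cubic}
For a frame with constant $c$, the following hold.
\begin{enumerate}
\item[(i)] $\|D(\Delta)h\|_{4/3}\le c^{3/2}\|\Delta\|_\T\|h\|_4$ and $\|\N(x,y,h)\|_{4/3}\le c^3\|x\|_4\|y\|_4\|h\|_4$.
\item[(ii)] For each $x$ there is a nonnegative vector $w$ with $\|w\|_4\le2c^2\|x\|_4$ such that, for every $h$, we have $\N'(x)h=\diag(w)g$ for some $g$ with $\|g\|_2\le3c^3\|x\|_4\|h\|_4$.
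\end{enumerate}
\end{lemma}
\begin{proof}
In this proof, products, roots and inequalities of vectors are entrywise. Set $h_i^+=(\sum_{j:(i,j)\in\J}h_j^2)^{1/2}$. By (F2), $\|h^+\|_4\le c^{1/2}\|h\|_4$. If a matrix $M$ vanishes outside $\J$ and $a$ is the vector of Euclidean norms of its rows, then $|Mh|\le ah^+$. H\"older's inequality gives $\|Mh\|_{4/3}\le c^{1/2}\|M\|_F\|h\|_4$, and the first bound in (i) follows.

Let $a(x,y)$ be the vector of row norms of $D(D^*(xy^T))$. The map $D^*$ depends only on the entries in $\J$, and $\sum_{(i,j)\in\J}x_i^2y_j^2\le c\|x\|_4^2\|y\|_4^2$. Thus $\|a(x,y)\|_2\le c^{5/2}\|x\|_4\|y\|_4$, which gives the second bound in (i).

For (ii), take $w=x^++a(x,x)^{1/2}$. Then $\|w\|_4\le(c^{1/2}+c^{5/4})\|x\|_4$ and
\[
|\N'(x)h|\le2a(x,h)x^++a(x,x)h^+\le w\,\big(2a(x,h)+a(x,x)^{1/2}h^+\big).
\]
The last factor has $\ell_2$ norm at most $(2c^{5/2}+c^{7/4})\|x\|_4\|h\|_4$.
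\end{proof}

\subsection{A two-sided bound}\label{sec:bound}

The unstructured distance to singularity is $1/\|A^{-1}\|_{2\to2}$. The next theorem is a structured counterpart whose constants do not depend on the dimension.

\begin{theorem}\label{thm:twosided}
Let $\T$ have a frame with constant $c$, let $A\in\T$ be invertible, and let $K=BA^{-1}B^T$. Then
\[
c^{-3/2}\le d(A)\,\|K\|_{4/3\to4}\le2c.
\]
\end{theorem}
\begin{proof}
If $(A+\Delta)v=0$ with $v\ne0$, then $x=Bv\neq0$ satisfies $x=-KD(\Delta)x$. Lemma~\ref{lem:cubic}(i) gives the lower bound.

For the upper bound, it suffices by polarization to show that $d(A)|f^TKf|\le c$ whenever $\|f\|_{4/3}=1$. Let $y=B^Tf$ and $\alpha=f^TKf=y^TA^{-1}y$. The case $\alpha=0$ is trivial, and after replacing $A$ by $-A$ if necessary, we may assume $\alpha>0$. Let $k$ be the number of negative eigenvalues of $A$. The matrix $A-yy^T/\alpha$ has at least $k$ negative eigenvalues, and it annihilates $A^{-1}y$. It is therefore negative semidefinite on a subspace $W$ of dimension $k+1$. Since $(y^Tv)^2\le\|Bv\|_4^2\le c\,q(v)$, the function
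\[
\psi(v)=v^TAv/q(v)
\]
is at most $c/\alpha$ on $W\setminus\{0\}$.

The function $\psi$ is smooth and even on the unit sphere of $\R^m$. We claim that it has a critical value in $[0,c/\alpha]$. Otherwise, its gradient is bounded away from zero on the compact set $\{0\le\psi\le c/\alpha\}$. The negative gradient flow, run for a sufficiently long fixed time, then gives an odd continuous map from the unit sphere of $W$ into $\{v:v^TAv<0\}$. Projecting orthogonally onto the span of the eigenvectors of $A$ with negative eigenvalues, we obtain an odd continuous map from a $k$-dimensional sphere into $\R^k\setminus\{0\}$. This contradicts the Borsuk--Ulam theorem.

As $\psi$ is homogeneous of degree zero, its full gradient vanishes at the critical point $v$. From $\nabla q(v)=2P(vv^T)v/q(v)$ we get
\[
\Big(A-\frac{\psi(v)}{q(v)}P(vv^T)\Big)v=0.
\]
The perturbation has norm $\psi(v)$, so $d(A)\le c/\alpha$.
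\end{proof}

\section{Low-rank structure in the inverse}\label{sec:lists}

In general, $K$ is not close to any matrix of bounded rank. By Lemma~\ref{lem:cubic}(ii), however, the derivative of the map in \eqref{eq:fixed} factors through $K\diag(w)$, so it is enough to approximate this product. Since $w$ depends on the unknown solution, we need a list of approximations that serves every $w$.

\begin{definition}\label{def:list}
A \emph{$(\tau,r)$-list} for $K\in\R^{N\times N}$ is a finite list of real rational matrices of rank at most $r$ such that, for every nonnegative $w\in\R^N$, some $L$ in the list satisfies
\[
\|K-L\|\le24\|K\|,\qquad\|(K-L)\diag(w)\|_{2\to4}\le\tau\|K\|\,\|w\|_4 .
\]
\end{definition}

We use two elementary facts, which hold over $\R$ and $\C$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\|K_{I,J}\diag(w_J)\|_{2\to4}\le\|K\|\,\|w_J\|_4 .
\end{equation}
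Moreover, for $1\le a\le4$, the $a\to4$ norm of a block diagonal matrix is the largest $a\to4$ norm of its blocks, which may be rectangular. This follows from $\sum_C\|g_C\|_a^4\le\|g\|_a^4$ for disjoint index sets $C$.

\subsection{Cauchy-like matrices}

\begin{proposition}\label{prop:cauchy}
For each fixed $\tau\in(0,1)$ there are an integer $r$ and a polynomial-time algorithm with the following property. Its input consists of distinct rational $z_1,\dots,z_N\in\C$ and a rational $K\in\C^{N\times N}$ such that
\[
\rank(ZK-KZ)\le8,\qquad Z=\diag(z_1,\dots,z_N).
\]
It returns a list of complex rational matrices of rank at most $r$. For every nonnegative $w$, some $L$ in the list satisfies
\[
\|K-L\|\le3\|K\|,\qquad\|(K-L)\diag(w)\|_{2\to4}\le\tau\|K\|\,\|w\|_4,
\]
where the operator norms are taken over $\C$.
\end{proposition}
\begin{proof}
Fix an integer $p\ge(6/\tau)^4$, let $\theta=1/p$, and fix $k$ with $(1-\theta/4)^k\le\theta^2/2$. We first construct $L$ for a given $w$ with $\|w\|_4=1$. Let $I_0=\{j:w_j^4>\theta\}$, so that $|I_0|\le p$. Define the mass of an index set $I$ by $\mu(I)=\sum_{j\in I\setminus I_0}w_j^4$.

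\emph{Step 1: a partition into cells.} Let $U$ be the set of indices not yet assigned to a cell. If $\mu(U)\le\theta$, we take $U$ as the last cell. Otherwise, choose $a\in U$ and $R\ge0$, with $R$ as small as possible, such that
\[
\mu\{j\in U:|z_j-z_a|\le R\}>\theta.
\]
A single index has mass at most $\theta$, so $R$ is the distance from $z_a$ to another node.

Among the nodes of $U$ within distance $2R$ of $z_a$, take a maximal subset with pairwise distances at least $R$. By comparing areas, it has at most $25$ elements. The open discs of radius $R$ around them cover all these nodes. By the minimality of $R$, each of these discs contains mass at most $\theta$ from $U$. Thus
\[
\mu\{j\in U:|z_j-z_a|\le2R\}\le25\theta.
\]
Divide $R<|z-z_a|\le2R$ into $p$ concentric rings of width $\theta R$. The indices of $U$ in one of the rings have mass at most $25\theta^2$. Add them to a set $\Gamma$, which is initially empty. Let $R'$ be the middle radius of this ring, and take
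\[
C=\{j\in U:|z_j-z_a|\le R'\}
\]
as the next cell. Each such step removes mass greater than $\theta$ from $U$, so there are at most $p$ steps. In the end, $\Gamma$ and each of the cells have mass at most $25\theta$.

\emph{Step 2: the off-diagonal blocks.} Let $G$ be the complement of $I_0\cup\Gamma$. For one step of the construction, write $U'=U\setminus C$ and consider the two blocks $K_{C,U'\cap G}$ and $K_{U',C\cap G}$. On the first block, set $t_{ij}=(z_i-z_a)/(z_j-z_a)$. On the second, set $t_{ij}=(z_j-z_a)/(z_i-z_a)$. The column indices avoid the chosen ring, so $|t_{ij}|\le1-\theta/4$ in both cases. We write
\begin{equation}\label{eq:split}
K_{ij}=\sum_{l=0}^{k-1}t_{ij}^l(1-t_{ij})K_{ij}+t_{ij}^kK_{ij}.
\end{equation}
Each term of the sum is a submatrix of $ZK-KZ$ with rescaled rows and columns. Hence the sum has rank at most $8k$. The last term is the block itself with rescaled rows and columns. Its norm is at most $\max|t_{ij}|^k\|K\|\le\theta^2\|K\|/2$.

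\emph{Step 3: the approximation.} The blocks of Step 2, taken over all steps, partition the positions $(i,j)$ for which $j\in G$ and $i,j$ lie in different cells. Let $L$ equal the sum in \eqref{eq:split} on these blocks, equal $K$ in the columns $I_0$, and vanish elsewhere. Then $\rank L\le r:=p+16pk$, and
\[
K-L=K_1+K_2+K_3.
\]
Here $K_1$ consists of the columns $\Gamma\setminus I_0$ of $K$, the matrix $K_2$ is block diagonal with blocks $K_{C,C\cap G}$, and $K_3$ collects the at most $2p$ remainders from \eqref{eq:split}. We have $\|K_1\|,\|K_2\|\le\|K\|$ and $\|K_3\|\le\theta\|K\|$. By \eqref{eq:holder} and the mass bounds,
\[
\|(K-L)\diag(w)\|_{2\to4}\le\big(2(25\theta)^{1/4}+\theta\big)\|K\|\le6\theta^{1/4}\|K\|\le\tau\|K\|.
\]

\emph{Step 4: the list.} The matrix $L$ is determined by $I_0$ and, for each of at most $p$ steps, by two nodes and the number of a ring. There are $O(N^{3p})$ choices of these data. For each choice, the sets $C$ and $\Gamma$ are found by comparing squared distances, which are rational. The resulting $L$ is rational, has rank at most $r$, and can be computed in polynomial time. We list all of these matrices.
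\end{proof}

\subsection{Hankel and sparse matrices}

\begin{proposition}\label{prop:hankellist}
For each fixed $\tau\in(0,1)$ there is an integer $r$ such that, for every invertible rational Hankel matrix $A$ and the frame of Proposition~\ref{prop:frame}, a $(\tau,r)$-list for $K=BA^{-1}B^T$ can be computed in polynomial time.
\end{proposition}
\begin{proof}
Recall that $A$ is represented by a real $m\times m$ matrix. Let
\[
\widehat B=\begin{bmatrix}V\\ \overline V\end{bmatrix},\qquad Z=\diag(z_1,\dots,z_{N_0},\bar z_1,\dots,\bar z_{N_0}),\qquad\widehat K=\widehat BA^{-1}\widehat B^T.
\]
Let $S$ be the $n\times n$ downshift matrix if $\F=\R$, and the direct sum of two copies of it if $\F=\C$. The matrix $Y=Z\widehat B-\widehat BS$ has at most two nonzero columns. The matrix $AS-S^TA$ vanishes outside two rows and two columns. Hence
\[
Z\widehat K-\widehat KZ=YA^{-1}\widehat B^T+\widehat BA^{-1}(AS-S^TA)A^{-1}\widehat B^T-\widehat BA^{-1}Y^T
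\]
has rank at most $8$. We apply Proposition~\ref{prop:cauchy} to $\widehat K$ with $\tau/16$ in place of $\tau$.

It remains to return to real coordinates. We have $K=Q\widehat KQ^T$, where
\[
Q=\frac12\begin{bmatrix}I&I\\-iI&iI\end{bmatrix}.
\]
On every $\ell_a$, the matrices $Q$ and $Q^T$ have norm at most $1$, and their inverses have norm at most $2$. The norm of $K$ over $\C$ is at most twice its norm over $\R$, so $\|\widehat K\|\le8\|K\|$. For a nonnegative $w=(w',w'')$, let $\widehat w=(w'+w'',w'+w'')$. Then $\|\widehat w\|_4\le2\|w\|_4$, and every vector $Q^T\diag(w)g$ equals $\diag(\widehat w)\widehat g$ for some $\widehat g$ with $\|\widehat g\|_2\le\|g\|_2$. If $\widehat L$ is the element of the list for $\widehat w$, then $L=\re(Q\widehat LQ^T)$ therefore satisfies both bounds in Definition~\ref{def:list}. Its rank is at most twice that of $\widehat L$.
\end{proof}

\begin{proposition}\label{prop:sparselist}
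For fixed $b$ and $\tau\in(0,1)$ there is an integer $r$ such that, for every graph $\mathcal G$ of treewidth at most $b$ and every invertible rational $A\in\T(\mathcal G)$, a $(\tau,r)$-list for $K=A^{-1}$ can be computed in polynomial time.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sparse}.
\end{proof}

\section{Structured distance to singularity}\label{sec:main}

Section~\ref{sec:statement} states the results on the distance to singularity. Sections~\ref{sec:reduction} and~\ref{sec:algorithm} construct a nearly optimal perturbation with a small residual, and Section~\ref{sec:exact} removes the residual. Section~\ref{sec:instability} treats the distance to instability.

\subsection{Problem statement and results}\label{sec:statement}

\begin{theorem}\label{thm:toeplitz}
Let $\T$ be the space of $n\times n$ Toeplitz matrices, or of $n\times n$ Hankel matrices, over $\R$ or $\C$, with the Frobenius norm or the coefficient norm. There is a deterministic algorithm that, given a rational $A\in\T$ and $\varepsilon\in(0,1)$, returns a rational singular matrix $\widetilde A\in\T$ with
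\[
\|A-\widetilde A\|_\T\le(1+\varepsilon)\,d(A).
\]
Its running time is polynomial in $n$, the bit length of $A$, and $\log(1/\varepsilon)$.
\end{theorem}

\begin{theorem}\label{thm:sparse}
For each fixed $b$, the conclusion of Theorem~\ref{thm:toeplitz} also holds for the real symmetric structures $\T(\mathcal G)$ of Example~\ref{ex:sparse}, where the graph $\mathcal G$ is part of the input and has maximum degree and treewidth at most $b$.
\end{theorem}

Both theorems follow from one result on symmetric structures. Consider a family of such structures, each given by a rational basis and its rational Gram matrix. We call the family \emph{admissible} if the following two conditions hold.
\begin{enumerate}
\item[(A1)] For some fixed $c$, a rational frame with constant $c$ can be computed in polynomial time.
\item[(A2)] For each fixed $\tau\in(0,1)$ there is an integer $r$ such that a $(\tau,r)$-list for $BA^{-1}B^T$ can be computed in polynomial time from any invertible rational $A\in\T$.
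\end{enumerate}
The families in the two theorems are admissible by Examples~\ref{ex:hankel} and~\ref{ex:sparse} and Propositions~\ref{prop:frame}, \ref{prop:hankellist} and~\ref{prop:sparselist}.

\begin{theorem}\label{thm:general}
For every admissible family there is a deterministic algorithm that, given $\T$ in the family, an invertible rational $A\in\T$ and a power of two $\eta\in(0,1)$, returns rational $\Delta\in\T$ and $v\in\R^m$ with
\begin{equation}\label{eq:output}
\|\Delta\|_\T\le d(A)+\eta,\qquad\|(A+\Delta)v\|_2<\eta\|v\|_2 .
\end{equation}
Its running time is polynomial in the input length and $\log(1/\eta)$.
\end{theorem}

For the rest of this section, we fix
\begin{equation}\label{eq:constants}
\rho=10^{-4}c^{-5},\qquad\tau=\rho/(48c^9),
\end{equation}
and we let $r$ be the integer given by (A2). These constants depend only on the family.

\subsection{Reduction to a bounded number of variables}\label{sec:reduction}

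For any matrix $L$, equation \eqref{eq:fixed} can be written as
\[
x_*=\xi_*+E\N(x_*),\qquad\xi_*=\sigma L\N(x_*),\quad E=\sigma(K-L).
\]
If $L$ comes from a $(\tau,r)$-list, then $\xi_*$ lies in a known space of dimension at most $r$. We treat its coordinates as variables and solve for $x$ as a power series in them. With Section~\ref{sec:instability} in mind, we allow $E$ to depend on the variables too.

For a power series $x(t)=\sum_\alpha x_\alpha t^\alpha$ with coefficients in $\R^N$, let $\snorm{x}=\sum_\alpha\|x_\alpha\|_4$. The series of finite norm form a Banach space, in which we regard vectors as constant series. Let $\pi_k$ denote truncation to total degree at most $k$.

\begin{procedure}[Constructing a polynomial family]\label{proc:family}
The input is an integer $k\ge1$, a rational affine map $\xi(t)=\xi_0+\sum_it_iu_i$, and the terms of degree at most $k$ of a matrix series $E(t)=\sum_\alpha E_\alpha t^\alpha$ with rational coefficients.

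\smallskip\noindent\textbf{Step 1.} Set $x:=\xi$.

\smallskip\noindent\textbf{Step 2.} Repeat the following $k$ times. Replace $x$ by $\pi_k(\xi+E\N(x))$, and round the coefficients to a fixed dyadic grid, with total error at most $2^{-k}\rho/15$ in $\snorm{\cdot}$. Stop without output if an entry of a coefficient exceeds $2c$ in modulus.

\smallskip\noindent\textbf{Step 3.} Return the polynomial map $x$.
\end{procedure}

For a bounded number of variables, the number of monomials is polynomial in $k$. After rounding, each entry has $O(k+\log N)$ bits. The procedure therefore runs in time polynomial in $k$ and the length of its input.

\begin{lemma}\label{lem:reduction}
Suppose that $\|x_*\|_4\le c$ and
\begin{equation}\label{eq:hyp}
\sum_\alpha\|E_\alpha\|\le100c,\qquad\sum_\alpha\|E_\alpha\N'(x_*)\|_{4\to4}\le\frac\rho c,\qquad\sum_i\|u_i\|_4\le\frac\rho9 .
\end{equation}
Suppose also that $x_*=\xi(t_*)+E(t_*)\N(x_*)$ for some real $t_*$ with $\|t_*\|_\infty\le1/2$. Then Procedure~\ref{proc:family} returns a polynomial map $x$ with $\|x(t_*)-x_*\|_4\le2^{-k}$.
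\end{lemma}
\begin{proof}
Let $\Phi(x)=\xi+E\N(x)$, and let $\mathcal B$ be the ball $\snorm{x-x_*}\le\rho$. The trilinear bound in Lemma~\ref{lem:cubic}(i) extends to series by summing over coefficients. For $x\in\mathcal B$, we have $\snorm x\le2c$, and hence
\[
\snorm{E(\N'(x)-\N'(x_*))h}\le100c\cdot3c^3(2c+c)\rho\,\snorm h=0.09\,\snorm h .
\]
Together with the second bound in \eqref{eq:hyp}, this shows that $\Phi$ has Lipschitz constant at most $1/10$ on $\mathcal B$.

Since $\N(x_*)=\frac13\N'(x_*)x_*$, we have $\snorm{E\N(x_*)}\le\rho/3$. In particular, $\|\xi(t_*)-x_*\|_4\le\rho/3$. Also $\snorm{\xi-\xi(t_*)}\le\frac32\sum_i\|u_i\|_4\le\rho/6$. Thus $\snorm{\xi-x_*}\le\rho/2$, and
\[
\snorm{\Phi(x)-x_*}\le\frac\rho2+\frac\rho3+\frac\rho{10}=\frac{14}{15}\rho\qquad(x\in\mathcal B).
\]
Therefore $\Phi$ has a unique fixed point $\bar x\in\mathcal B$. The vectors $\bar x(t_*)$ and $x_*$ are both fixed points of $y\mapsto\xi(t_*)+E(t_*)\N(y)$ in the ball $\|y-x_*\|_4\le\rho$. The same Lipschitz estimate holds for this map, so $\bar x(t_*)=x_*$.

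Truncation fixes $x_*$ and does not increase $\snorm\cdot$. Hence all rounded iterates lie in $\mathcal B$, and the procedure does not stop early. As $\pi_k\Phi(x)$ depends only on $\pi_kx$, the polynomial $\pi_k\bar x$ is a fixed point of $\pi_k\Phi$. The output therefore satisfies
\[
\snorm{x-\pi_k\bar x}\le2\rho\,10^{-k}+\frac{10}9\cdot\frac{2^{-k}\rho}{15}\le2^{-k}\rho .
\]
The terms of $\bar x$ of degree greater than $k$ contribute at most $2^{-k}\rho$ at $t_*$. Adding the two errors proves the lemma.
\end{proof}

\subsection{The algorithm}\label{sec:algorithm}

The reduced problems are solved with the following consequence of cylindrical algebraic decomposition \cite{BPR,Collins}. Suppose that the number of variables is fixed. Then one can decide whether two strict polynomial inequalities with rational coefficients have a common real solution, and if so compute a rational one, in time polynomial in the degrees and the bit length of the coefficients.

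By Theorem~\ref{thm:twosided} and $\|K\|\le\|K\|_F$, we have $c^{-3/2}/\|BA^{-1}B^T\|_F\le d(A)\le\|A\|_\T$. We can thus compute an integer $\ell\le\poly$ with $2^{-\ell}\le d(A)\le2^\ell$. The degree $k$ in the following algorithm is specified in the proof.

\begin{algorithm}[Global minimization]\label{alg:global}\

\smallskip\noindent\textbf{Step 1.} For each power of two $s\in[2^{-\ell},2^\ell]$, compute a $(\tau,r)$-list for $K=B(A/s)^{-1}B^T$.

\smallskip\noindent\textbf{Step 2.} For each $L$ in each list, compute a rational orthogonal basis $(u_i)$ of the range of $L$, scaled so that $\rho/(18r)\le\|u_i\|_2\le\rho/(9r)$.

\smallskip\noindent\textbf{Step 3.} For each such $s$ and $L$, each $\sigma\in\{-1,1\}$, and all integers $j_i$ with $|j_i|\le40crN/\rho$, run Procedure~\ref{proc:family} with
\[
\xi(t)=\sum_i(j_i+t_i)u_i,\qquad E=\sigma(K-L).
\]
For each output $x$, record the polynomial maps
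\[
v(t)=B^\dagger x(t),\qquad\Delta(t)=-\sigma sP\big(v(t)v(t)^T\big).
\]

\noindent\textbf{Step 4.} By bisection, find the least positive multiple $\gamma\le2^\ell+1$ of $\eta/2$ for which some recorded pair has a real solution $t$ of
\begin{equation}\label{eq:test}
\|\Delta(t)\|_\T^2<\gamma^2,\qquad\|(A+\Delta(t))v(t)\|_2^2<\eta^2\|v(t)\|_2^2 .
\end{equation}
Compute a rational solution $t$, and return $\Delta(t)$ and $v(t)$.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We show that one of the recorded families passes very close to a global minimizer. Choose $s$ with $1/2\le d(A/s)\le1$. Let $v_*$ and $\sigma$ be given by Proposition~\ref{prop:stationary} for $A/s$, and let $x_*=Bv_*$. By \eqref{eq:fixed}, (F3) and Theorem~\ref{thm:twosided},
\[
x_*=\sigma K\N(x_*),\qquad\|x_*\|_4\le c,\qquad\|K\|\le4c .
\]
Let $w$ be the vector of Lemma~\ref{lem:cubic}(ii) for $x_*$, and let $L$ be the element of the list for $w$. Then $E=\sigma(K-L)$ satisfies
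\begin{equation}\label{eq:Ebounds}
\|E\|\le96c,\qquad\|E\N'(x_*)\|_{4\to4}\le\tau\cdot4c\cdot2c^3\cdot3c^4=\frac\rho{2c}.
\end{equation}
So \eqref{eq:hyp} holds. The vector $\xi_*=x_*-E\N(x_*)=\sigma L\N(x_*)$ lies in the range of $L$, and $\|\xi_*\|_2\le N^{1/4}\|\xi_*\|_4\le2cN$. Its coordinates in the basis $(u_i)$ are thus at most $36crN/\rho$ in modulus. Let $j_i$ be the nearest integers to these coordinates. Then $\xi_*=\xi(t_*)$ with $\|t_*\|_\infty\le1/2$. By Lemma~\ref{lem:reduction}, this choice produces a polynomial map with $\|x(t_*)-x_*\|_4\le2^{-k}$.

By (F3), $B$ has full column rank, so $v_*=B^\dagger x_*$. The norms of the rational linear maps $A$, $B^\dagger$ and $P$ are at most $2^{\poly}$. As $q(v_*)\ge1/2$, this gives $2^{-\poly}\le\|v_*\|_2\le2^{\poly}$. It also shows that $v(t_*)$ and $\Delta(t_*)$ are within $2^{\poly-k}$ of $v_*$ and of $\Delta_*=-\sigma sP(v_*v_*^T)$, respectively. Now $(A+\Delta_*)v_*=0$ and $\|\Delta_*\|_\T=d(A)$. Hence, for $k=\log_2(1/\eta)+\poly$ with a sufficiently large polynomial, $t_*$ solves \eqref{eq:test} for every $\gamma\ge d(A)+\eta/2$.

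Step 4 therefore finds a value $\gamma\le d(A)+\eta$. Whichever family supplies the returned solution, \eqref{eq:test} implies \eqref{eq:output}. As $r$ is fixed, there are polynomially many families. Each has at most $r$ variables, degree $O(k)$ and coefficients of polynomial bit length, so all steps take polynomial time.
\end{proof}

\subsection{Passing to an exactly singular matrix}\label{sec:exact}

In both proofs below, we return $A$ if it is singular. Otherwise, we start from $\Delta$ and $v$ satisfying \eqref{eq:output}. Since $\eta$ may be exponentially small, crude estimates suffice.

\begin{proof}[Proof of Theorem~\ref{thm:toeplitz}]
By Example~\ref{ex:hankel}, it is enough to treat Hankel matrices. We view $A$ and $\Delta$ as elements of $\F^{n\times n}$, and $v$ as an element of $\F^n$. Let $\widetilde A$ be the orthogonal projection of $A$ onto $\T\cap\mathcal S_v$. This matrix is singular and rational, and it is found by solving a linear least-squares problem.

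The Mahler measure $\mathrm M(f)$ of a polynomial is multiplicative and satisfies $2^{-\deg f}\|f\|_2\le\mathrm M(f)\le\|f\|_2$ \cite{Mahler}. As $\kappa_k\le n$, every $u\in\F^n$ therefore satisfies
\[
\|uv\|_*\ge n^{-1/2}\|uv\|_2\ge n^{-1/2}4^{1-n}\|u\|_2\|v\|_2\ge8^{-n}\|u\|_2\|v\|_2 .
\]
Consequently, the linear functional $uv\mapsto-u^T(A+\Delta)v$ on the space $\{uv:u\in\F^n\}$ has norm at most $8^n\eta$ with respect to $\|\cdot\|_*$. Extend it with the same norm to all polynomials over $\F$ of degree at most $2n-2$. Its coefficients define a Hankel matrix $\Delta'$ with $\|\Delta'\|_\T\le8^n\eta$ and $(A+\Delta+\Delta')v=0$. It follows that
\begin{equation}\label{eq:projection}
\|A-\widetilde A\|_\T\le\|\Delta\|_\T+8^n\eta .
\end{equation}
Choosing $\eta\le2^{-\ell}\varepsilon/(1+8^n)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
The symmetric matrix $M=A+\Delta$ has an eigenvalue $\lambda$ with $|\lambda|<\eta$. By root isolation for its characteristic polynomial \cite{BPR}, we compute in polynomial time a rational $\lambda'$ such that $|\lambda'-\lambda|\le\eta/(2n)$ and every eigenvalue different from $\lambda$ is at distance at least $2n|\lambda'-\lambda|$ from $\lambda'$. If $M-\lambda'I$ is singular, we return it. Otherwise,
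\[
|\tr(M-\lambda'I)^{-1}|\ge\frac1{2|\lambda'-\lambda|}\ge\frac n\eta ,
\]
so some diagonal entry $g$ of $(M-\lambda'I)^{-1}$ has $|g|\ge1/\eta$. Subtracting $1/g$ from the corresponding diagonal entry of $M-\lambda'I$ makes it singular. In both cases, the result lies in $\T(\mathcal G)$ and is within $d(A)+(2+2\sqrt n)\eta$ of $A$. Choose $\eta\le2^{-\ell}\varepsilon/(4n)$.
\end{proof}

\subsection{Distance to instability}\label{sec:instability}

Let $T\in\C^{n\times n}$ be a Toeplitz matrix whose eigenvalues lie in the open left half-plane. Let $d_{\rm inst}(T)$ be the least norm of a complex Toeplitz matrix $\Delta$ for which $T+\Delta$ has an eigenvalue with nonnegative real part. By the continuity of eigenvalues,
\[
d_{\rm inst}(T)=\min_{\omega\in\R}d(T-i\omega I).
\]
We handle the frequency $\omega$ as one more variable of the reduced problem.

\begin{theorem}\label{thm:instability}
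Let $T$ be as above and rational, and let $\varepsilon\in(0,1)$. In the Frobenius norm or the coefficient norm, one can deterministically compute a rational complex Toeplitz matrix $\widetilde T$ with an eigenvalue on the imaginary axis and
\[
\|T-\widetilde T\|_\T\le(1+\varepsilon)\,d_{\rm inst}(T),
\]
in time polynomial in $n$, the bit length of $T$, and $\log(1/\varepsilon)$.
\end{theorem}
\begin{proof}
Let $A(\omega)=A_0+\omega A_1$ be the real symmetric matrix of size $m=2n$ that represents $T-i\omega I$ as in Example~\ref{ex:hankel}. The real polynomial $\det A(\omega)$ has $m$ zeros $\zeta_j$, none of them real. The root separation bound \cite{BPR}, applied to $\zeta_j$ and $\bar\zeta_j$, gives $|\im\zeta_j|\ge2^{-\poly}$. Let $\omega_*$ be a minimizing frequency. Since $d_{\rm inst}(T)\le\|T\|_\T$, we have $|\omega_*|\le2^{\poly}$. As $|\det A(\omega_*)|\ge2^{-\poly}$, the smallest singular value of $A(\omega_*)$ is at least $2^{-\poly}$. We may thus fix $\ell\le\poly$ with $|\omega_*|\le2^\ell$ and $2^{-\ell}\le d_{\rm inst}(T)\le2^\ell$.

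As before, we try all powers of two $s\in[2^{-\ell},2^\ell]$. Consider one with $1/2\le d_{\rm inst}(T)/s\le1$, and let $K(\omega)=sBA(\omega)^{-1}B^T$. Theorem~\ref{thm:twosided} gives $\|K(\omega)\|\le4c$ for every real $\omega$.

\emph{Step 1: Taylor coefficients.} Let $\omega_0$ be real, and let $\delta(\omega_0)$ be its distance to the nearest $\zeta_j$. For real $f,g$ of unit $\ell_{4/3}$ norm, consider the rational function $\varphi(\omega)=g^TK(\omega)f$. Its product with $\prod_{\im\zeta_j>0}(\omega-\zeta_j)/(\omega-\bar\zeta_j)$ is holomorphic and bounded in the upper half-plane. By the maximum principle, it is at most $4c$ in modulus there. The same argument applies in the lower half-plane. Hence
\[
|\varphi(\omega)|\le4c\Big(\frac{4m+1}{4m-1}\Big)^m\le8c\qquad\text{for }|\omega-\omega_0|\le\frac{\delta(\omega_0)}{4m}.
\]
Let $\theta=\rho/(96c^7)$, and write $K(\omega_0+ht_0)=\sum_{l\ge0}K_lt_0^l$. Cauchy's estimates give
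\begin{equation}\label{eq:taylor}
\sum_{l\ge1}\|K_l\|\le16c\,\theta\qquad\text{if }\ 0<h\le\frac{\theta\,\delta(\omega_0)}{4m}.
\end{equation}
For rational $\omega_0$ and $h$, the matrices $K_l=sB(-hA(\omega_0)^{-1}A_1)^lA(\omega_0)^{-1}B^T$ are rational.

\emph{Step 2: covering the frequencies.} By approximating the zeros $\zeta_j$, we can compute in polynomial time a number $\tilde\delta(\omega_0)\in[\delta(\omega_0)/2,\delta(\omega_0)]$. Starting from $[-2^\ell,2^\ell]$, bisect every interval whose length $h$ and midpoint $\omega_0$ satisfy $h>\theta\tilde\delta(\omega_0)/(4m)$. The midpoint of such an interval is within $8mh/\theta$ of a zero. Thus $O(m^2)$ intervals of each length are bisected, and none of length below $2^{-\poly}$. We obtain polynomially many intervals, each of which satisfies the condition in \eqref{eq:taylor}.

\emph{Step 3: the reduced problems.} For each interval, we carry out Steps 1--3 of Algorithm~\ref{alg:global} with a list for $K(\omega_0)$, one further variable $t_0$, and
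\[
E(t)=\sigma\big(K(\omega_0+ht_0)-L\big).
\]
In Step 4, we use the families from all intervals, with $A(\omega_0+ht_0)$ in place of $A$ in \eqref{eq:test}.

Take the interval that contains $\omega_*$, so that $\omega_*$ corresponds to a value $|t_0|\le1/2$. Let $v_*$ and $\sigma$ be given by Proposition~\ref{prop:stationary} for $A(\omega_*)/s$, let $x_*=Bv_*$, and let $L$ be the element of the list for the corresponding $w$. The constant term of $E(t)$ satisfies \eqref{eq:Ebounds}. By \eqref{eq:taylor} and $\|\N'(x_*)\|_{4\to4/3}\le3c^5$, the other terms add at most $16c\theta\le4c$ and $48c^6\theta=\rho/(2c)$ to the first two sums in \eqref{eq:hyp}. Hence Lemma~\ref{lem:reduction} applies with $\xi(t_*)=\sigma L\N(x_*)$.

The rest of the proof of Theorem~\ref{thm:general} is unchanged. It yields rational $\omega$, $\Delta$ and $v$ with $\|\Delta\|_\T\le d_{\rm inst}(T)+\eta$ and $\|(A(\omega)+\Delta)v\|_2<\eta\|v\|_2$. By \eqref{eq:projection}, we obtain a rational singular Toeplitz matrix within $d_{\rm inst}(T)+(1+8^n)\eta$ of $T-i\omega I$. Adding $i\omega I$ gives $\widetilde T$, provided that $\eta\le2^{-\ell}\varepsilon/(1+8^n)$.
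\end{proof}

\section{Asymptotic complexity}

Let $\Lambda\ge n$ be the bit length of a Toeplitz or Hankel input. The frame has $N=O(n^2)$ rows. Algorithm~\ref{alg:global} constructs $\ell N^{O(r)}$ families, a number that does not depend on $\varepsilon$. The accuracy affects only the degree $k=\log_2(1/\varepsilon)+\Lambda^{O(1)}$, the working precision and the number of bisection steps. The total cost is $(\Lambda+\log(1/\varepsilon))^{C}$ for an absolute constant $C$.

We have made no attempt to optimize $C$. Proposition~\ref{prop:cauchy} gives $r=O(\tau^{-8}\log(1/\tau))$, which is enormous for the value of $\tau$ in \eqref{eq:constants}. The algorithm is therefore no substitute for local methods in computations. It shows that the large number of critical points does not make the global problem intractable.

\section{Conclusion and future work}

We proved that the Frobenius distance from a rational square Toeplitz or Hankel matrix to the singular matrices of the same structure can be computed to any number of digits in polynomial time. A singular space of the form $\T\cap\mathcal S_v$ that attains this accuracy is computed as well. The same method covers the complex Toeplitz distance to instability, and real symmetric patterns with full diagonal, bounded degree and bounded treewidth.

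Several questions remain. The most important for practice is whether the dimension of the reduced problems can be made small enough to certify the output of a local method. We also do not know whether $d(A)$ can be compared exactly with a rational number in polynomial time. Finally, Theorem~\ref{thm:twosided} relies on symmetry and on the target rank being $n-1$. Rectangular matrices, lower target ranks, nonsymmetric sparsity patterns and the real Toeplitz distance to instability are not covered by our argument.

\appendix

\section{Proof of Lemma~\ref{lem:nodes}}\label{app:nodes}

For $\deg f\le2n-2$, the mean of $|f|^2$ over $2n$ equally spaced points of the circle $|z|^2=u$ is $\sum_k|f_k|^2u^k$. For the coefficient norm, the choice $u=1$ gives $\|f\|_*^2$ exactly.

For the Frobenius norm, let $u_j=j/(2n)$ for $1\le j\le2n$. Add the means over the circles $|z|^2=u_j$ with weights $1/(2n)$, and the means over the circles $|z|^2=1/u_j$ with weights $u_j^{2n-2}/(2n)$. The result is
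\[
\sum_k(\gamma_k+\gamma_{2n-2-k})|f_k|^2,\qquad\gamma_k=\frac1{2n}\sum_{j=1}^{2n}u_j^k .
\]
As $\gamma_k$ is an upper Riemann sum for $\int_0^1u^k\,du$, we have
\[
\frac1{k+1}\le\gamma_k\le\frac1{k+1}+\frac1{2n}\le\frac2{k+1}.
\]
Hence $1/\kappa_k\le\gamma_k+\gamma_{2n-2-k}\le4/\kappa_k$.

In both cases, we have at most $8n^2$ nodes $z_\nu$ and weights $\beta_\nu$ for which \eqref{eq:sampling} holds with the constants $1$ and $4$. They satisfy $|z_\nu|\le\sqrt{2n}$ and $0<\beta_\nu\le1$. For a suitable absolute constant $C$, changing each of them by at most $(2n)^{-Cn}$ changes the sum in \eqref{eq:sampling} by at most $\frac12\|f\|_*^2$. Within this tolerance, we choose rational values with $O(n\log(2n))$ bits for which the numbers $z_\nu,\bar z_\nu$ are distinct. \qed

\section{Proof of Proposition~\ref{prop:sparselist}}\label{app:sparse}

Fix an integer $p\ge2/\tau^4$. Let $\|w\|_4=1$, and give vertex $j$ the mass $w_j^4$. By a standard separator argument, there is a set $X$ of at most $(b+1)p$ vertices such that every component of $\mathcal G-X$ has mass at most $1/p$. Indeed, root a tree decomposition of width at most $b$, and choose a deepest node whose subtree contains vertices of total mass greater than $1/p$. Add its bag to $X$, discard all vertices in the bags of its subtree, and repeat on the remaining graph. This can happen at most $p$ times.

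Order the components of $\mathcal G-X$ by their least vertex. Merge consecutive components into cells, closing a cell as soon as its mass exceeds $1/p$. This gives at most $p$ cells, each of mass at most $2/p$. Let $\Pi$ be the coordinate projection onto a cell $C$. The matrix $A\Pi-\Pi A$ vanishes outside the rows and columns in $X$. Therefore
\[
\Pi K-K\Pi=K(A\Pi-\Pi A)K
\]
has rank at most $2|X|$, and so does its submatrix $K_{C,C^c}$, where $C^c$ is the complement of $C$.

Let $L$ be obtained from $K$ by setting the diagonal blocks $K_{C,C}$ of all cells to zero. Then $\rank L\le(2p+1)|X|\le r:=(2p+1)(b+1)p$. The matrix $K-L$ is block diagonal, so $\|K-L\|\le\|K\|$. By \eqref{eq:holder},
\[
\|(K-L)\diag(w)\|_{2\to4}\le(2/p)^{1/4}\|K\|\le\tau\|K\|.
\]
Finally, $L$ is determined by $X$ and fewer than $p$ division points in the ordered list of components. We list the matrices for all $O(n^{(b+2)p})$ choices, which does not require a tree decomposition to be computed. \qed

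\end{document}
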